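# THE ORDERS OF CONVERGENCE OF SIMULTANEOUS AND CYCLIC HYBRID METHODS FOR MULTIPLE-SETS SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simultaneous and the cyclic hybrid methods for a multiple-sets split feasibility problem have the same limit. We determine all pairs of orders with which they can approach it, assuming that the viscosity parameters vary slowly and that the unconstrained solution is infeasible. These are exactly the pairs in $[0,1]^2$ whose entries differ by a factor of at most two. If the sets are cones with vertex at the limit or at its image, they are exactly the diagonal pairs below $1/2$ and the pairs in $[1/2,1]^2$. Every such pair occurs in $\mathbb R^4$. For sufficiently slowly varying parameters, we also show that the optimality gaps of the two methods, averaged over one cycle, agree up to constant factors. No error bound or constraint qualification is assumed.

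**Keywords.** Multiple-sets split feasibility problem; Viscosity approximation method; Halpern iteration; Order of convergence; Converse theorem.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 41A25, 90C25.

## 1. INTRODUCTION

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Given closed convex sets $C$ and $Q$, the split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Byrne's CQ algorithm [2] solves it by iterating $P_C(I-\xi A^*(I-P_Q)A)$. The multiple-sets problem [3] asks for a point of

$$\Gamma=\{x\in H_1:\ x\in C_i,\ Ax\in Q_i,\ 1\le i\le N\}, \tag{1.1}$$

and it has one CQ operator $S_i=P_{C_i}(I-\xi_iA^*(I-P_{Q_i})A)$ for each pair of sets.

Iterations of these operators converge, in general, only weakly. Strong convergence can be enforced by an anchor [4, 5, 6], or by a viscosity or steepest descent term [7, 8, 9]. In 2019, Cheng, Srivastava and Yuan [10] proposed two such methods for (1.1). Both have the form

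$$\begin{cases} x_1\in H_1,\\ y_n=\sum_{i=1}^N\mu_{n,i}S_ix_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\eta B)y_n,\end{cases} \tag{1.2}$$

where $f$ is Lipschitzian and $B$ is strongly positive. By the *simultaneous method* we mean (1.2) with fixed weights $\mu_{n,i}=\mu_i>0$. The *cyclic method* takes $y_n=S_{[n]}x_n$, where $[n]\in\{1,\dots,N\}$ and $[n]\equiv n \pmod N$. With $F=\eta B-\gamma f$, their common limit is the point $x^*\in\Gamma$ such that

$$\langle Fx^*,x^*-x\rangle\le0,\quad\forall x\in\Gamma. \tag{1.3}$$

We ask: *on one and the same problem, how different can the speeds of the two methods be?*

For methods of this type, Sabach and Shtern [11] bounded fixed point residuals, and Körnlein [12] gave rates of metastability. Barros, Guigues, Behling and Santos [13] obtained the norm estimate $O(\alpha_n^{\nu/(4-2\nu)})$ for Halpern's iteration under a Hölder error bound with exponent $\nu$. These are upper bounds, so they do not compare two methods on a given problem. The closest comparison known to us concerns projections without an anchor: Reich and Zalas [14] showed that, for two subspaces, either the alternating or the simultaneous method can be the faster one. Sharp polynomial estimates for cyclic projections onto subspaces are given in [15].

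Define the order of a sequence generated by (1.2) by

$$\operatorname{ord}\{x_n\}=\sup\{r\ge0:\ \|x_n-x^*\|=O(\alpha_n^r)\}.$$

Assume that $Fx^*\ne0$ and that $\{\alpha_n\}$ varies slowly in the sense of (H2) below, which admits $\alpha_n=1/(n+1)$ in Halpern's case. Our main result, Theorem 3.3, says that for every $N\ge2$ the possible pairs of orders of the two methods form the set

$$\mathcal R=\{(r_1,r_2)\in[0,1]^2:\ r_1\le2r_2,\ r_2\le2r_1\}.$$

Call the problem *conic* if all the sets $C_i-x^*$ and $Q_i-Ax^*$ are cones, as they are for affine constraints. For conic problems the possible pairs form the set

$$\mathcal R_0=\{(r,r):\ 0\le r<\tfrac12\}\cup[\tfrac12,1]^2.$$

Thus either method can have order $1$ while the other has order $1/2$.

The restrictions come from one function that does not depend on the method. Put $w=-Fx^*$ and

$$K(\alpha)=\max_{x\in H_1}\Big\{\langle w,x-x^*\rangle-\frac12\|x-x^*\|^2-\frac{p(x)}{2\alpha}\Big\},\quad\alpha>0, \tag{1.4}$$

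where $p=\sum_ip_i$ and $p_i(x)=d(x,C_i)^2+d(Ax,Q_i)^2$. Up to weights, $p$ is the proximity function of [3]. The function $K$ is an analogue of the defect of the Tikhonov functional, which Hofmann, Kindermann and Mathé [16] and Miller [17] used to study exact regularized minimizers. Here it controls the iterates. In particular, if $\{\alpha_n\}$ varies slowly enough, the gap $\langle Fx^*,x^*-x_n\rangle$, averaged over one cycle, lies between two positive multiples of $K(\alpha_n)$ for both methods and all large $n$ (Theorem 3.2).

Section 2 contains the hypotheses and three lemmas. Section 3 contains the estimates and the examples.

## 2. Preliminaries

We use the following hypotheses.

**(H1)** The sets $C_i\subseteq H_1$ and $Q_i\subseteq H_2$ are closed and convex, $\Gamma\neq\emptyset$, $\xi_i>0$ and $\xi_i\|A\|^2<2$. The mapping $f:H_1\to H_1$ is $\rho$-Lipschitzian, and $B$ is bounded and linear with $\langle Bx,x\rangle\ge\delta\|x\|^2$. Moreover, $\gamma,\eta>0$, $\sigma:=\eta\delta-\gamma\rho>0$ and $w=-Fx^*\ne0$.

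**(H2)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\ell:=\limsup_n|1/\alpha_{n+1}-1/\alpha_n|\le\sigma$.

**(H3)** $\mu_{n,i}\ge0$, $\sum_i\mu_{n,i}=1$, and there are $q\in\mathbb N$ and $\underline\mu>0$ such that $\max_{n\le k<n+q}\mu_{k,i}\ge\underline\mu$ for all $n$ and $i$.

Since $F$ is Lipschitzian and $\sigma$-strongly monotone, (1.3) has a unique solution. The condition $w\neq0$ says that the zero of $F$ is infeasible. The case $\ell=0$ of (H2) is Lions's condition [5], and it includes $\alpha_n=(n+1)^{-a}$ for $0<a<1$. The sequence $a/(n+a)$ has $\ell=1/a$. Hypothesis (H3) holds with $q=1$ for the simultaneous method and with $q=N$ for the cyclic method.

The letter $M$ denotes constants that depend only on the data in (H1) and on $q,\underline\mu$. We write $a\lesssim b$ for $a\le Mb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The $O$-terms in Lemma 3.1 and Theorem 3.2 are uniform in the same sense. Estimates involving $n$ hold from some index on, and this index may depend on $x_1$, $\{\alpha_n\}$ and the weights.

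Replacing $C_i$, $Q_i$ and $\gamma f(x)$ by $C_i-x^*$, $Q_i-Ax^*$ and $\gamma f(x+x^*)-\eta Bx^*$ translates the iterates by $-x^*$. **In this section and in all proofs we therefore take $x^*=0$.** Then $w=\gamma f(0)$, and $\langle w,x\rangle\le0$ on $\Gamma$.

Following Pierra's product space idea [18], put

$$Z=\prod_{i=1}^N(C_i\times Q_i),\qquad Lx=\big((x,Ax)\big)_{i=1}^N,\qquad \psi(V)=\sup_{z\in Z}\langle V,z\rangle .$$

Thus $p(x)=d(Lx,Z)^2$, and $\psi$ is sublinear and nonnegative.

**Lemma 2.1.** *Assume (H2). Let $\nu\ge0$, let $\varphi>0$ be nondecreasing with $\varphi(\alpha)/\alpha^\nu$ nonincreasing, and let $\tau>\nu\ell$ and $c\geq 0$. Suppose that $a_n\ge0$ and*

$$a_{n+q}\le(1-q\tau\alpha_n)a_n+qc\,\alpha_n\varphi(\alpha_n)$$

*for all large $n$ in a residue class modulo $q$. Then $\limsup a_n/\varphi(\alpha_n)\le c/(\tau-\nu\ell)$ along this class.*

*Proof.* We have

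$$\varphi(\alpha_n)/\varphi(\alpha_{n+q})\le\max\{1,\alpha_n/\alpha_{n+q}\}^\nu\le1+(q\nu\ell+o(1))\alpha_n.$$

So, for each small $\varepsilon>0$, the numbers $b_n=a_n/\varphi(\alpha_n)$ eventually satisfy

$$b_{n+q}\le\big(1-q(\tau-\nu\ell-\varepsilon)\alpha_n\big)b_n+q(c+\varepsilon)\alpha_n .$$

Since $1/\alpha_n=O(n)$, the sum of the $\alpha_n$ over the class diverges. Hence $\limsup b_n\le(c+\varepsilon)/(\tau-\nu\ell-\varepsilon)$. □

**Lemma 2.2.** *Assume (H1). Then:*

*(i) $K$ is positive and nondecreasing, $K(\alpha)/\alpha$ is nonincreasing, and $K(0+)=0$.*

*(ii) For $x\in H_1$ and $0<\lambda\le1$,*
$$\langle w,x\rangle\le\frac{K(\alpha)}\lambda+\frac\lambda2\|x\|^2+\frac\lambda{2\alpha}p(x).$$
*For a conic problem this holds for all $\lambda>0$.*

*(iii) For every $V\in(H_1\times H_2)^N$,*
$$K(\alpha)\le\frac12\|w-L^*V\|^2+\psi(V)+\frac\alpha2\|V\|^2.$$

*Proof.* The function $\sqrt p$ is convex and vanishes at $0$. Hence $p(\lambda x)\le\lambda^2p(x)$ for $0<\lambda\le1$, with equality for all $\lambda>0$ in the conic case. Inserting $\lambda x$ in (1.4) gives (ii), and it also gives $K(\lambda\alpha)\ge\lambda K(\alpha)$ for $\lambda\le 1$. Inserting a small positive multiple of $w$ gives $K>0$. Monotonicity of $K$ is clear.

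The maximizer $z_\alpha$ in (1.4) satisfies $\|z_\alpha\|\le2\|w\|$ and $p(z_\alpha)\le\alpha\|w\|^2$. Its weak cluster points as $\alpha\to0$ thus lie in $\Gamma$. Therefore $K(0+)\le\limsup\langle w,z_\alpha\rangle\le0$.

Finally, $\langle w,x\rangle\le\|w-L^*V\|\|x\|+\psi(V)+\|V\|\sqrt{p(x)}$, which yields (iii). □

By (i), $\alpha\lesssim K(\alpha)$ for $\alpha\le1$. Consequently,

$$\theta:=\sup\{r\ge0:\ K(\alpha)=O(\alpha^r)\text{ as }\alpha\to0\}\in[0,1].$$

Next we write the residual of a CQ step in terms of normal vectors. Put

$$a_i(x)=\xi_i(I-P_{Q_i})Ax,\qquad b_i(x)=(I-P_{C_i})(x-A^*a_i(x)),\qquad v_i=(b_i,a_i).$$

Then $x-S_ix=b_i(x)+A^*a_i(x)$. For a convex combination $T=\sum_i\mu_iS_i$ with nonnegative weights, put $V(x)=(\mu_iv_i(x))_{i=1}^N$, so that $x-Tx=L^*V(x)$.

**Lemma 2.3.** *Assume (H1). Let $\Delta=\|x-x'\|^2-\|Tx-Tx'\|^2$ and $e=\|x\|^2-\|Tx\|^2$. Then, uniformly in the weights:*

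*(i) $\|V(x)-V(x')\|^2\lesssim\Delta$;*

*(ii) $\psi(V(x))+\|V(x)\|^2+\sum_i\mu_ip_i(x)\lesssim e$;*

*(iii) $|\langle x-Tx,x-x'\rangle|\lesssim\Delta+\sqrt{e\Delta}$.*

*Proof.* Fix $i$ and put

$$(b,a)=v_i(x)-v_i(x'),\qquad \pi=(S_ix-S_ix',\,P_{Q_i}Ax-P_{Q_i}Ax'),\qquad m_i=\langle(b,a),\pi\rangle.$$

The variational characterization of projections gives $\langle v_i(x),\pi\rangle\ge0\ge\langle v_i(x'),\pi\rangle$. Together with the definitions, this yields

$$0\le\langle v_i(x),\pi\rangle\le m_i,\qquad (x-x',Ax-Ax')=\pi+(b+A^*a,\,a/\xi_i). \tag{2.1}$$

It follows that

$$\begin{aligned}\|x-x'\|^2-\|S_ix-S_ix'\|^2&=2\langle b+A^*a,x-x'\rangle-\|b+A^*a\|^2\\&=2m_i+\|b\|^2+\frac2{\xi_i}\|a\|^2-\|A^*a\|^2 .\end{aligned}$$

Since $\xi_i\|A\|^2<2$ and $\|\cdot\|^2$ is convex,

$$\sum_i\mu_i\big(m_i+\|v_i(x)-v_i(x')\|^2\big)\lesssim\Delta. \tag{2.2}$$

This proves (i). For $x'=0$ we have $v_i(0)=0$, and $m_i$ is the maximum of $\langle v_i(x),\cdot\rangle$ on $C_i\times Q_i$. Thus $\psi(V(x))=\sum_i\mu_im_i$. Since $p_i(x)\lesssim\|v_i(x)\|^2$, we get (ii). Finally, (2.1) gives

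$$|\langle x-S_ix,x-x'\rangle|\lesssim m_i+\|v_i(x)\|\|v_i(x)-v_i(x')\|.$$

Now (iii) follows from the Cauchy–Schwarz inequality and (2.2), used for both $x'$ and $0$. □

## 3. Main results

Write (1.2) as $x_{k+1}=y_k+\alpha_ku_k$, where $u_k=\gamma f(x_k)-\eta By_k$. Let $V_k$ be the vector $V(x_k)$ for the weights of step $k$. With $x^*=0$, put $G=F+w$ and

$$d_k=\|x_k\|^2-\|y_k\|^2+\alpha_k^2\|u_k\|^2,\qquad D_n=\sum_{k=n}^{n+q-1}d_k,$$

$$\Phi_n=\|x_n\|^2+\frac{D_n}{\alpha_n},\qquad \bar x_n=\frac1q\sum_{k=n+1}^{n+q}x_k .$$

We have $\sigma\|x\|^2\le\langle Gx,x\rangle\lesssim\|x\|^2$. Since $\|y_k\|\le\|x_k\|$, we also have $\|u_k-w\|\lesssim\|x_k\|$. Expanding $\|y_k\|^2=\|x_{k+1}-\alpha_ku_k\|^2$ gives

$$2\alpha_k\langle u_k,x_{k+1}\rangle=\|x_{k+1}\|^2-\|x_k\|^2+d_k. \tag{3.1}$$

**Lemma 3.1.** *Assume (H1)–(H3) and $x^*=0$. For all large $n$,*

$$\|x_k-x_n\|^2+p(x_k)\lesssim D_n\qquad(n\le k\le n+q), \tag{3.2}$$

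$$2q\langle w,\bar x_n\rangle=\frac{\|x_{n+q}\|^2-\|x_n\|^2+D_n}{\alpha_n}+2q\langle Gx_n,x_n\rangle+O(\sqrt{\alpha_n}\,\Phi_n), \tag{3.3}$$

$$\|x_{n+q}\|^2+\tfrac12D_n\le(1-\tfrac32q\sigma\alpha_n)\|x_n\|^2+M\alpha_nK(\alpha_n). \tag{3.4}$$

*Moreover, let $n'>n$ be such that $\alpha_n/2\le\alpha_k\le2\alpha_n$ for $n\le k\le n'$. Put $a=\sum_{k=n}^{n'-1}\alpha_k$, $E=\sum_{k=n}^{n'-1}d_k$ and $X=\max_{n\le k\le n'}\|x_k\|$. Then*

$$K(\alpha_n)\lesssim X^2+\frac Ea+\frac{\|x_{n'}-x_n\|^2}{a^2}. \tag{3.5}$$

*Proof.* By Lemma 2.3(ii), $\|x_k-y_k\|+\|x_{k+1}-y_k\|\lesssim\sqrt{d_k}$. By the same lemma and (H3), for each $i$ there is $k\in[n,n+q)$ with $p_i(x_k)\lesssim d_k$. Since $\sqrt{p_i}$ is Lipschitzian, (3.2) follows.

For $n\le k<n+q$ we have $u_k=w-Gx_n+O(\sqrt{D_n})$ and $1/\alpha_k=1/\alpha_n+O(1)$. Divide (3.1) by $\alpha_k$ and sum over these $k$. The result is (3.3) with an error $O(D_n+\sqrt{D_n}\|x_n\|)$, which is $O(\sqrt{\alpha_n}\Phi_n)$.

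Lemma 2.2(ii) and (3.2) give $\langle w,\bar x_n\rangle\le K(\alpha_n)/\lambda+M\lambda\Phi_n$. Inserting this in (3.3), with a small fixed $\lambda$, proves (3.4).

For (3.5), take $V=a^{-1}\sum_{k=n}^{n'-1}V_k$. Since $x_{k+1}-x_k=\alpha_ku_k-L^*V_k$,

$$w-L^*V=\sum_{k=n}^{n'-1}\frac{\alpha_k}a(w-u_k)+\frac{x_{n'}-x_n}a .$$

Here $\|w-u_k\|\lesssim X$. Lemma 2.3(ii) gives $\psi(V)\lesssim E/a$ and

$$\alpha_n\|V\|^2\lesssim\alpha_n(n'-n)E/a^2\le2E/a.$$

Now apply Lemma 2.2(iii). □

**Theorem 3.1.** *Assume (H1)–(H3), and let $\{x_n\}$ be generated by (1.2). For all large $n$,*

$$\|x_n-x^*\|^2\lesssim K(\alpha_n)\lesssim\max\Big\{\|x_k-x^*\|:\ n\le k\le n+\frac1{4\sigma\alpha_n}\Big\}. \tag{3.6}$$

*Consequently, $x_n\to x^*$ and $\theta/2\le\operatorname{ord}\{x_n\}\le\theta$. If the problem is conic, then*

$$\min\{\operatorname{ord}\{x_n\},\,1/2\}=\theta/2 .$$

*Proof.* We proceed in three steps.

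Step 1. The upper estimate.

Apply Lemma 2.1 to (3.4), with $\varphi=K$, $\nu=1$ and $\tau=3\sigma/2$. Since $\tau-\ell\ge\sigma/2$, we get $\|x_n\|^2\lesssim K(\alpha_n)$. Hence $x_n\to0$ and $\operatorname{ord}\{x_n\}\ge\theta/2$.

Step 2. The lower estimate.

Put

$$n'=n+q\lfloor1/(4q\sigma\alpha_n)\rfloor. \tag{3.7}$$

Eventually $|1/\alpha_{k+1}-1/\alpha_k|\le2\sigma$. So $|1/\alpha_k-1/\alpha_n|\le1/(2\alpha_n)$ for $n\le k\le n'$, and (3.5) applies with $a\asymp1$. Using (3.5) and summing (3.1), we obtain

$$K(\alpha_n)\lesssim X^2+E,\qquad E\le MX^2+2\sum_{k=n}^{n'-1}\alpha_k\langle w,x_{k+1}\rangle. \tag{3.8}$$

Thus $K(\alpha_n)\lesssim X$, which completes (3.6).

Since $\alpha_n\to0$ and $\alpha_{n+1}/\alpha_n\to1$, each small $\alpha$ satisfies $\alpha\le\alpha_n\le2\alpha$ for some large $n$. Therefore $\|x_n\|=O(\alpha_n^r)$ implies $K(\alpha)=O(\alpha^r)$, and so $\operatorname{ord}\{x_n\}\le\theta$.

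Step 3. The conic case.

We use a bootstrap of the kind introduced by Berens and Lorentz [19]. Let $R>1$. Splitting $[n,n')$ into blocks of length $q$ and using (3.2), we get $\sum_{k=n}^{n'-1}p(x_{k+1})\lesssim E$. Lemma 2.2(ii), with $\alpha=R\alpha_n$ and $\lambda=\varepsilon R$, then gives

$$\sum_{k=n}^{n'-1}\alpha_k\langle w,x_{k+1}\rangle\le M\Big(\frac{K(R\alpha_n)}{\varepsilon R}+\varepsilon RX^2+\varepsilon E\Big).$$

For a small fixed $\varepsilon$, the last term can be absorbed in (3.8). Hence

$$K(\alpha_n)\le M_0\big(K(R\alpha_n)/R+RX^2\big),$$

with $M_0$ independent of $R$.

Suppose that $\|x_n\|=O(\alpha_n^r)$ with $r<1/2$, and put $g(\alpha)=K(\alpha)/\alpha^{2r}$. Choose $n$ with $\alpha\le\alpha_n\le2\alpha$ and use Lemma 2.2(i). We find $\alpha_0,c>0$ such that

$$g(\alpha)\le2M_0R^{2r-1}g(R\alpha)+cR,\qquad0<\alpha\le\alpha_0 .$$

Fix $R$ with $2M_0R^{2r-1}\le1/2$. Since $g$ is bounded on $[\alpha_0,R\alpha_0]$, iteration shows that it is bounded on $(0,\alpha_0]$. Thus $\theta\ge2r$. Together with Step 1 and $\theta\le1$, this proves the last assertion. □

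The two sides of (3.6) differ by a square. For the optimality gap this loss disappears.

**Theorem 3.2.** *Assume (H1)–(H3) and $\mu_{n+q,i}=\mu_{n,i}$ for all $n$ and $i$. There is $\ell_0>0$, depending only on the data in (H1) and on $q,\underline\mu$, such that if $\ell\le\ell_0$, then*

$$\langle Fx^*,x^*-\bar x_n\rangle\asymp K(\alpha_n)\quad\text{for all large }n,$$

*where $\bar x_n=(x_{n+1}+\dots+x_{n+q})/q$. If in addition $F=\nabla\Psi$, then also $\Psi(x^*)-\Psi(\bar x_n)\asymp K(\alpha_n)$.*

*Proof.* Let $\ell<\varepsilon<1$. The number $\varepsilon$ will be chosen small, and the constants below do not depend on it. Abbreviate $\alpha=\alpha_n$ and $K=K(\alpha_n)$. Put

$$h_k=x_{k+q}-x_k,\qquad h_k'=y_{k+q}-y_k,\qquad \omega_k=\alpha_{k+q}-\alpha_k,$$

$$\Delta_k=\|h_k\|^2-\|h_k'\|^2,\qquad\Delta=\sum_{k=n}^{n+q-1}\Delta_k .$$

The indices $j,k$ range over $[n,n+q)$. Then $|\omega_k|\lesssim\varepsilon\alpha^2$. By Theorem 3.1, $\|u_k-w\|\lesssim\sqrt K$ and $\|u_k\|\lesssim1$. Theorem 3.1 and (3.4) also give

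$$\big|\|x_{n+q}\|^2-\|x_n\|^2\big|\lesssim\sqrt K\|h_n\|,\qquad D_n\lesssim\alpha K+\|h_n\|^2/\alpha. \tag{3.9}$$

Step 1. A recursion for $h_n$.

Steps $k$ and $k+q$ use the same weights, so Lemma 2.3(i) gives $\|h_k-h_k'\|^2\lesssim\Delta_k$. Moreover,

$$h_{k+1}-\omega_ku_k=h_k'+\alpha_{k+q}(u_{k+q}-u_k). \tag{3.10}$$

Here $\|u_{k+q}-u_k\|\lesssim\|h_k\|$ and

$$\langle u_{k+q}-u_k,h_k'\rangle\le\gamma\rho\|h_k\|^2-\eta\delta\|h'_k\|^2=-\sigma\|h_k\|^2+\eta\delta\Delta_k .$$

Taking squared norms in (3.10), we get, for large $n$,

$$\|h_{k+1}\|^2\le(1-\tfrac32\sigma\alpha)\|h_k\|^2-\tfrac12\Delta_k+2\omega_k\langle u_k,h_{k+1}\rangle .$$

Sum over $k$, keeping the contraction factor only for $k=n$. This gives

$$\|h_{n+q}\|^2\le(1-\tfrac32\sigma\alpha)\|h_n\|^2-\tfrac12\Delta+M\varepsilon\alpha^2\max_k|\langle u_k,h_{k+1}\rangle|. \tag{3.11}$$

Step 2. The bound $\|h_n\|^2\lesssim\varepsilon\alpha^2K$.

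By (3.10), each of $h_n,\dots,h_{n+q}$ lies within $M\zeta$ of $h_n$, where $\zeta=\sqrt\Delta+\alpha\|h_n\|+\alpha^2$. Lemma 2.3(iii) therefore gives

$$|\langle x_j-y_j,h_n\rangle|\le|\langle x_j-y_j,h_j\rangle|+M\sqrt{D_n}\,\zeta\lesssim\Delta+\sqrt{D_n}\,\zeta .$$

Since $h_n=\sum_j\alpha_ju_j-\sum_j(x_j-y_j)$, we have

$$\Big(\sum_j\alpha_j\Big)u_k=h_n+\sum_j(x_j-y_j)+O(\alpha\sqrt K).$$

Take the inner product with $h_n$, and use $|\langle u_k,h_{k+1}-h_n\rangle|\lesssim\zeta$. We obtain

$$\begin{aligned}\alpha^2|\langle u_k,h_{k+1}\rangle|&\lesssim\alpha(\alpha+\sqrt{D_n})\zeta+\alpha\|h_n\|^2+\alpha\Delta+\alpha^2\sqrt K\|h_n\|\\&\lesssim\Delta+\alpha\|h_n\|^2+\alpha^2D_n+\alpha^3K+\alpha^4\\&\lesssim\Delta+\alpha\|h_n\|^2+\alpha^3K.\end{aligned}$$

The last line uses (3.9) and $\alpha\lesssim K$. For small $\varepsilon$, (3.11) becomes

$$\|h_{n+q}\|^2\le(1-\sigma\alpha)\|h_n\|^2+M\varepsilon\alpha^3K .$$

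If also $\varepsilon\le\sigma/(6q)$, the bound follows from Lemma 2.1 with $\varphi(\alpha)=\alpha^2K(\alpha)$, $\nu=3$ and $\tau=\sigma/q$.

Step 3. Conclusion.

Step 2, (3.9) and Theorem 3.1 give $\Phi_n\lesssim K$. Inequality (3.5) with $n'=n+q$ gives $K\lesssim\Phi_n+\varepsilon K$. Thus $\Phi_n\asymp K$ if $\varepsilon$ is small. By (3.3) and (3.9),

$$\langle w,\bar x_n\rangle=\frac{D_n}{2q\alpha}+\langle Gx_n,x_n\rangle+O\big((\sqrt\varepsilon+\sqrt\alpha)K\big). \tag{3.12}$$

The sum of the first two terms on the right is $\asymp\Phi_n$. Hence $\langle w,\bar x_n\rangle\asymp K$ if $\varepsilon$ is small.

If $F=\nabla\Psi$, then $\Psi$ is $\sigma$-strongly convex, and so

$$\langle w,\bar x_n\rangle\ge\Psi(0)-\Psi(\bar x_n)\ge\langle w-G\bar x_n,\bar x_n\rangle+\frac\sigma2\|\bar x_n\|^2 .$$

By (3.2) and (3.12), the right side equals

$$\frac{D_n}{2q\alpha}+\frac\sigma2\|x_n\|^2+O\big((\sqrt\varepsilon+\sqrt\alpha)K\big),$$

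which is $\asymp K$ for small $\varepsilon$. Fix such an $\varepsilon$ and take $\ell_0=\varepsilon/2$. □

The examples will be best approximation problems, with

$$f\equiv w\neq0,\qquad B=I,\qquad\gamma=\eta=1,\qquad x^*=P_\Gamma w=0. \tag{3.13}$$

Here $\sigma=1$. For $q$-periodic weights, let $U_\alpha$ be the mapping $x_1\mapsto x_{q+1}$ defined by (1.2) with all $\alpha_k$ equal to $\alpha$. It is a $(1-\alpha)^q$-contraction. Denote its fixed point by $z(\alpha)$.

**Lemma 3.2.** *Assume (H1)–(H3) and (3.13), with $q$-periodic weights. Suppose that $z$ is continuously differentiable for small $\alpha>0$ and that, as $\alpha\to0$,*

$$\alpha\|z'(\alpha)\|=O(\|z(\alpha)\|),\qquad\frac{\log\|z(\alpha)\|}{\log\alpha}\to r\in(0,1].$$

*Then $\operatorname{ord}\{x_n\}=r$ for every $x_1$.*

*Proof.* Let $n\equiv1\pmod q$ and put $z_n=z(\alpha_n)$. By Gronwall's inequality, $\|z(\alpha')\|$ and $\|z(\alpha)\|$ are comparable when $\alpha/2\le\alpha'\le2\alpha$. The iterates are bounded, and $\alpha_k-\alpha_n=O(\alpha_n^2)$ for $n\le k\le n+q$. Hence

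$$\|x_{n+q}-z_n\|\le(1-q\alpha_n)\|x_n-z_n\|+O(\alpha_n^2),\qquad\|z_{n+q}-z_n\|=O(\alpha_n\|z_n\|). \tag{3.14}$$

For $0<r'<r$, Lemma 2.1 with $\varphi(\alpha)=\alpha^{r'}$ and $\tau=1>r'\ell$ gives $\|x_n-z_n\|=O(\alpha_n^{r'})$. Since $\|x_{k+1}\|\le\|x_k\|+\alpha_k\|w\|$, we get $\|x_k\|=O(\alpha_k^{r'})$ along all indices. Thus $\operatorname{ord}\{x_n\}\ge r$. If $r=1$, Theorem 3.1 finishes the proof.

Let $r<1$, and suppose that $\operatorname{ord}\{x_n\}>r$. Then $\|x_n\|+\alpha_n=o(\|z_n\|)$. Put $b_n=\|x_n-z_n\|-\|z_n\|$, so that $|b_n|\le\|x_n\|$. Where $\|z\|>\|x\|$, the gradient of $z\mapsto\|x-z\|-\|z\|$ has norm at most $2\|x\|/\|z\|$. By (3.14),

$$b_{n+q}=\|x_{n+q}-z_n\|-\|z_n\|+o(\alpha_n\|z_n\|)\le b_n-\tfrac12\alpha_n\|z_n\|$$

for large $n$. Summing up to the index $n'$ of (3.7) gives $b_n-b_{n'}\ge c\|z_n\|$ for some $c>0$. This contradicts $|b_n|+|b_{n'}|=o(\|z_n\|)$. □

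We can now answer the question of the introduction.

**Theorem 3.3.** *Let $N\ge2$, and fix positive weights $\mu_1,\dots,\mu_N$ with sum one. Denote by $r_1$ the order of the simultaneous method and by $r_2$ the order of the cyclic method.*

*(i) Under (H1) and (H2), $(r_1,r_2)\in\mathcal R$ for any starting points. If the problem is conic, then $(r_1,r_2)\in\mathcal R_0$.*

*(ii) For each point of $\mathcal R$ there is a problem satisfying (H1) and (3.13), with $H_1=\mathbb R^4$, $H_2=\mathbb R^2$ and $\xi_i=1$, for which $(r_1,r_2)$ equals this point, for all starting points and all sequences satisfying (H2). For each point of $\mathcal R_0$ the problem can be chosen conic.*

*Proof.* By Theorem 3.1, both orders lie in $[\theta/2,\theta]\subseteq[0,1]$. In the conic case, both equal $\theta/2$ if $\theta<1$, and both are at least $1/2$ if $\theta=1$. This proves (i). We prove (ii) in five steps.

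Step 1. The fixed point equations.

Write the points of $\mathbb R^4$ as $(t,s,y)$, with $y=(y^1,y^2)$. Let

$$w=(1,0,0,0),\qquad A(t,s,y)=(y^1,\,y^2/\sqrt2).$$

Take $C_1=C$, a set to be chosen, and $Q_2=\{0\}$. Let all the other sets be whole spaces. Then $S_1=P_C$, $S_2=J:=\operatorname{diag}(1,1,0,\frac12)$, and $S_i=I$ for $i\ge3$.

Let $j=1$ refer to the simultaneous method and $j=2$ to the cyclic method. With $c=P_Cz$, the equations $z=U_\alpha z$ read

$$\begin{aligned}z&=\alpha w+(1-\alpha)\big(\mu_1c+\mu_2Jz+(1-\mu_1-\mu_2)z\big)&&(j=1),\\ z&=\big(1-(1-\alpha)^N\big)w+(1-\alpha)^NJc&&(j=2).\end{aligned}$$

Solving for $z$ in terms of $c=(t,s,y)$ gives $z=c+\mathbf n$, where

$$\mathbf n=\big(\beta_j(1-t),\,-\beta_js,\,-\Lambda_jy\big),\qquad\beta_1=\frac\alpha{\alpha+(1-\alpha)\mu_1},\qquad\beta_2=1-(1-\alpha)^N. \tag{3.15}$$

The matrices $\Lambda_j$ are diagonal, their entries are rational in $\alpha$, and

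$$\Lambda_1(0)=\operatorname{diag}\Big(\frac{\mu_2}{\mu_1+\mu_2},\frac{\mu_2}{2\mu_1+\mu_2}\Big),\qquad\Lambda_2(0)=\operatorname{diag}\Big(1,\frac12\Big).$$

Conversely, if $c\in C$ and the vector (3.15) is an outer normal to $C$ at $c$, then $z(\alpha)=c+\mathbf n$.

The matrices $\Lambda_1(0)$ and $\Lambda_2(0)$ are not proportional, so the two methods favor different directions of $y$. Choose

$$\frac{2\mu_1+\mu_2}{\mu_1+\mu_2}<\varrho_1<\varrho_2<2,\qquad\mathbf e_j=\frac{(1,\varrho_j)}{1+\varrho_j}.$$

Since $\mathbf e_2-\mathbf e_1$ is a positive multiple of $(-1,1)$, we have $\langle\Lambda_j(0)\mathbf e_j,\mathbf e_{3-j}-\mathbf e_j\rangle>0$ for both $j$. Hence there is $\vartheta>1$ such that, for small $\alpha$,

$$\langle\Lambda_j\mathbf e_j,\mathbf e_{3-j}\rangle\ge\vartheta\langle\Lambda_j\mathbf e_j,\mathbf e_j\rangle,\qquad j=1,2. \tag{3.16}$$

Step 2. The set $C$.

Let $0<\bar r\le1$, and prescribe $r_1,r_2\in[\bar r/2,\bar r]$. This covers all of $\mathcal R$ except $(0,0)$. Define $\kappa\ge1$ by $2\kappa-1=1/\bar r$. If $r_j=\bar r$, put $\chi_j=0$. Otherwise define $m_j\ge0$ and $\chi_j$ by

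$$\frac{m_j+1}{m_j+2}=\frac{r_j}{\bar r},\qquad\chi_j(\tau)=\frac1{(\tau+2)^{m_j}\log(\tau+2)},\quad\tau\ge0.$$

Each $\chi_j$ is convex and nonincreasing. So $\phi_j(t,s)=t+t\chi_j(s/t)$ is convex and positively homogeneous on $\{t>0,\ s\ge0\}$. Let

$$C=\overline{\operatorname{conv}}\,(W_1\cup W_2),\qquad W_j=\{(t,s,b\mathbf e_j):\ t>0,\ s\ge0,\ b\ge\phi_j(t,s)^\kappa\}.$$

On $C$ we have $t,s\ge0$ and $y^1+y^2\ge t^\kappa$. Letting $t\to0$ in $W_j$ shows that $(0,s,0)\in C$ for $s\geq0$. Thus $\Gamma=\{(0,s,0):s\ge0\}$ and $P_\Gamma w=0$. If $\bar r=1$, then $C$ is a cone. Hence the construction gives conic problems for all prescribed pairs in $[1/2,1]^2$.

Step 3. A curve on $W_j$.

Fix $j$, and drop it from $\beta,\Lambda,\mathbf e,\chi,m,\phi$. We look for $c=(t,s,\phi^\kappa\mathbf e)$, with $\phi=\phi(t,s)$, such that

$$\beta\,(1-t,-s)=\langle\Lambda\mathbf e,\mathbf e\rangle\,\kappa\phi^{2\kappa-1}\nabla\phi(t,s). \tag{3.17}$$

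With $\tau=s/t$, the partial derivatives are $\phi_t=1+\chi-\tau\chi'$ and $\phi_s=\chi'\le0$.

Suppose first that $\chi\ne0$. Use $\tau$ as a parameter and put

$$\omega=-\chi'/\phi_t,\qquad t=\frac\omega{\tau+\omega},\qquad s=\tau t .$$

Then $s/(1-t)=-\phi_s/\phi_t$, and (3.17) reduces to

$$\frac\beta{\langle\Lambda\mathbf e,\mathbf e\rangle}=\frac{\kappa\phi^{2\kappa-1}\phi_t}{1-t}. \tag{3.18}$$

Say that a positive function $g$ has index $a$ if $\tau g'(\tau)/g(\tau)\to a$ as $\tau\to\infty$. The function $-\chi'$ has index $-(m+1)$. Since $\chi$, $\tau\chi'$ and $\tau^2\chi''$ tend to zero, the functions $1+\chi$ and $\phi_t$ tend to one and have index zero. It follows that $\omega$ and $s$ have index $-(m+1)$, that $t$ and $\phi$ have index $-(m+2)$, and that $1-t$ has index zero.

The right side of (3.18) thus has index $-(m+2)/\bar r$. The left side is a rational function of $\alpha$, positive for small $\alpha>0$, with a simple zero at $0$. So (3.18) defines a continuously differentiable function $\tau(\alpha)\to\infty$ with $d\log\tau/d\log\alpha\to-\bar r/(m+2)$. Consequently, as $\alpha\to0$,

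$$\frac{d\log t}{d\log\alpha}\to\bar r,\qquad\frac{d\log\phi}{d\log\alpha}\to\bar r,\qquad\frac{d\log s}{d\log\alpha}\to r_j,\qquad\phi_t\to1,\qquad \frac\phi t\to1. \tag{3.19}$$

If $\chi=0$, take $s=0$. Then $\phi=t$ and $\phi_t=1$, and (3.17) again reduces to (3.18). This equation defines $t(\alpha)\to0$, and the relations in (3.19) that do not involve $s$ remain true.

Step 4. The curve gives the fixed points of method $j$.

By (3.17), the vector (3.15) is a positive multiple of

$$\tilde{\mathbf n}=\big(\kappa\phi^{\kappa-1}\nabla\phi,\ -\Lambda\mathbf e/\langle\Lambda\mathbf e,\mathbf e\rangle\big).$$

Euler's identity gives $\langle\tilde{\mathbf n},c\rangle=(\kappa-1)\phi^\kappa$. We claim that, for small $\alpha$, each $c'=(t',s',y')\in W_1\cup W_2$ satisfies

$$\langle\tilde{\mathbf n},c'\rangle\le\kappa\phi^{\kappa-1}a-a^\kappa\le(\kappa-1)\phi^\kappa$$

for some $a\ge0$. The second inequality is Young's inequality. For the first, there are two cases.

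If $c'\in W_j$, take $a=\phi(t',s')$ and use $\langle\nabla\phi(t,s),(t',s')\rangle\le\phi(t',s')$.

If $c'\in W_{3-j}$, then $\phi_s\le0$, $\phi_{3-j}(t',s')\ge t'$ and (3.16) give

$$\langle\tilde{\mathbf n},c'\rangle\le\kappa\phi^{\kappa-1}\phi_tt'-\vartheta (t')^\kappa .$$

Since $\phi_t^\kappa\le\vartheta$ for small $\alpha$, we may take $a=\phi_tt'$.

Thus $\mathbf n$ is an outer normal to $C$ at $c$. By Step 1,

$$z(\alpha)=\big(t+\beta(1-t),\ (1-\beta)s,\ \phi^\kappa(I-\Lambda)\mathbf e\big).$$

From (3.19) we get $\|z(\alpha)\|\asymp\alpha+t+s$ and $\alpha\|z'(\alpha)\|\lesssim\alpha+t+s$. We also get $\log\|z(\alpha)\|/\log\alpha\to r_j$, because $r_j\le\bar r\le1$, with $r_j=\bar r$ when $\chi=0$. By Lemma 3.2, method $j$ has order $r_j$.

Step 5. The conic pairs $(r,r)$ with $0\le r<1/2$.

Keep the data of Step 1. If $r>0$, put $\chi(\tau)=(1+\tau)^{-m}$ with $m=\frac1{2r}-1$. If $r=0$, put $\chi(\tau)=e^{-\tau}$. Let $C$ be the closure of

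$$\{(t,s,y^1,0):\ t>0,\ s\ge0,\ y^1\ge t\chi(s/t)\}.$$

This is a convex cone, and $t=0$ on $\Gamma$. So $x^*=0$ and the problem is conic. By homogeneity,

$$2K(\alpha)=\sup_{x\ne0}\frac{\langle w,x\rangle_+^2}{\|x\|^2+p(x)/\alpha}.$$

Let $\alpha\le1$, $c=P_Cx$ and $d=\|x-c\|$. The numerator is at most $2\langle w,c\rangle^2+2d^2$. The denominator is $\gtrsim\|c\|^2+(\|Ac\|^2+d^2)/\alpha$. Hence $Y\le2K(\alpha)\lesssim Y+\alpha$, where $Y$ is the supremum restricted to $C$. Explicitly,

$$\frac1Y=\min_{\tau\ge0}\Big\{1+\tau^2+\Big(1+\frac1\alpha\Big)\chi(\tau)^2\Big\}.$$

As $\alpha\to0$, this minimum is $\asymp\alpha^{-1/(m+1)}=\alpha^{-2r}$ if $r>0$, and it is $\asymp\log^2(1/\alpha)$ if $r=0$. Thus $\theta=2r<1$, and both orders equal $r$ by Theorem 3.1. This also supplies the remaining point $(0,0)$ of $\mathcal R$. □

**Remark 3.1.** Suppose that $d(x,\Gamma)\le c\,p(x)^{\nu/2}$ whenever $\|x-x^*\|\le2\|w\|$, where $0<\nu\le1$. Since $\langle w,x-x^*\rangle\le\|w\|\,d(x,\Gamma)$, formula (1.4) gives $K(\alpha)=O(\alpha^{\nu/(2-\nu)})$. Under (H1)–(H3), Theorem 3.1 then yields $\|x_n-x^*\|=O(\alpha_n^{\nu/(4-2\nu)})$. This is the exponent found in [13] for Halpern's iteration.

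For the two methods studied here, this exponent cannot be improved for any $\nu\in(0,1]$. Indeed, on the set $C$ of Step 2 of the last proof we have $d(x,\Gamma)\le t+\|y\|\lesssim\|Ax\|^{1/\kappa}+\|Ax\|$. So that problem satisfies the error bound with $\nu=1/\kappa$ on bounded sets. The choice $r_1=r_2=\bar r/2$ makes both orders equal to $\nu/(4-2\nu)$.

**Remark 3.2.** Hypothesis (H2) is stronger than the conditions $\alpha_n\to0$ and $\sum\alpha_n=\infty$ of [10], and we make no claim about orders without it. We have also not determined which points of $\mathcal R_0$ occur when all the sets are affine subspaces.
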